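# Optimal Dual-Norm Bounds for Every On-line Learnable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-norm Perceptron with $p$ proportional to $\ln n$ learns any class of $n$ binary experts with $O(\ln n)$ mistakes, and it needs no learning rate. We determine what becomes of this fact when the class is arbitrary and the norm may be chosen freely. Let a class have Littlestone dimension $d$. Let $\gamma(D)$ be the best margin with which it can be represented by linear threshold functions in a normed space with smoothness constant $D$ (the $p$-norm has $D=p-1$). We prove that
$$1-C_0\,d/D\;\le\;\gamma(D)^2\;\le\;D/(D+d-1),$$
where $C_0$ is an absolute constant. Hence, for every class, the best dual-norm mistake bound $D/\gamma^2$ is within a constant factor of the best mistake bound of any algorithm. The robust loss bounds of the $p$-norm algorithms then hold with $\ln n$ replaced by $O(d)$. We also exhibit classes with $\gamma(D)=0$ for all $D<d/5$. Thus a smoothness constant of order $d$ always gives a margin close to 1, and may be needed to get any margin at all.

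**Keywords:** on-line learning, mistake bounds, dual norms, Littlestone dimension, margin, smooth normed spaces

## 1. Introduction

This paper is about the reach of Perceptron-like algorithms. In each trial an on-line learner sees an instance, predicts its label, and is then told the label. Suppose that the instances are vectors of norm at most 1, and that a linear functional of dual norm at most 1 classifies them with margin $\gamma$. If the norm has *smoothness constant* $D$, a Perceptron adapted to that norm makes at most $D/\gamma^2$ mistakes. The best known case is the $p$-norm algorithm of Grove, Littlestone, and Schuurmans (2001), where $D=p-1$.

Gentile (2003) showed how much is gained by choosing the norm well. A class of $n$ binary experts has margin $n^{-1/p}$ in the $p$-norm: one maps an instance to the normalized vector of the $n$ predictions. The mistake bound is $(p-1)n^{2/p}$, and $p=2\ln n$ brings it below $2e\ln n$. The resulting algorithm is *robust*, in that it tolerates noise without a learning rate to tune. Gentile also proved parallel bounds for regression.

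The difficulty of a class is not measured by its size, however. The optimal mistake bound is the Littlestone dimension $d$ (Littlestone, 1988), which is at most $\log_2 n$ and is finite for many infinite classes. We ask whether a good choice of dual norms always reaches this optimum.

There are reasons for doubt. Ben-David, Eiron, and Simon (2002) showed that most classes of bounded VC dimension have no good Euclidean embedding. Ashlagi, Livni, Moran, and Waknine (2026) found a learnable real-valued class that embeds in no Banach space where large-margin classifiers are learnable. Even for $d=2$ there is a class with no margin in any $p$-norm with $2\le p<\infty$, whatever features are used (Remark 1).

Our first main result is that the answer is yes. We determine the trade-off between margin and smoothness for every class (Theorems 10 and 11). For $D\ge d\ge2$, the best margin is $1-\Theta(d/D)$. This is the behavior of $n^{-1/p}$ for large $p$, with $d$ in place of $\ln n$. In particular,
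$$d\;\le\;\inf\frac{D}{\gamma^2}\;\le\;4C_0\,d,$$
where the infimum is over all representations of the class by linear threshold functions (Corollary 12). Up to an absolute constant, the Littlestone dimension is a dual-norm margin bound.

Our second main result is a threshold with no counterpart for finite classes. There, choosing $p$ too small merely shrinks the margin. We give a class of dimension $d$ whose margin is zero whenever $D<d/5$ (Theorem 14). So the lower estimate $1-C_0d/D$ has the right form at both ends of its range, and no single smooth norm serves all on-line learnable classes.

The closest earlier work is the optimal regret bound of Alon et al. (2021) for Littlestone classes, together with the universality of mirror descent (Srebro, Sridharan, & Tewari, 2011). These lead to a potential that is smooth in the directions of the original instances. A pair of dual norms requires smoothness in every direction of the unit ball. That ball must also contain normalized random sums of instances, random sums of those, and so on, with no loss accumulating. Corollary 15 shows that an $O(\sqrt T)$ bound on the first such sums does not by itself provide a ball of this kind.

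Our construction replaces the counting of experts by a *capacity*, in which a subclass of dimension $j$ has size at most $N^j$ at resolution $N$. The unit ball is generated by functions that are Lipschitz at some resolution and have a support of small capacity. Several ingredients are borrowed. The randomized predictors of Section 4.2 descend from the experts of Ben-David, Pál, and Shalev-Shwartz (2009) and the fractional covers of Alon et al. (2021). The sum over scales is modeled on the real interpolation spaces of Pisier and Xu (1987). The pointwise inequality in Lemma 6, and its use for truncation, follow Hajłasz (1996). The renorming step is due to Pisier (1975).

Section 2 fixes notation, and Section 3 describes the algorithms. Section 4 builds the norm. Section 5 proves that it is optimal and derives the loss bounds. Two technical lemmas are proven in the appendices.

## 2. Preliminaries

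A *class* is a nonempty set $\mathcal H$ of functions from an instance space $\mathcal X$ to $\{-1,+1\}$. Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. A sequence is *predictable* if its $t$-th term is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. The letter $C$ denotes absolute constants that may change from line to line.

**Littlestone dimension.** The dimension $\dim V$ of a class $V$ is the largest $d$ for which there are predictable $x_1,\dots,x_d\in\mathcal X$ such that, for every choice of signs, some $h\in V$ has $h(x_t)=\varepsilon_t$ for all $t$. We set $\dim\emptyset=-1$.

If $0\le\dim V<\infty$, an instance $x$ splits $V$ into two parts according to its label, and at least one part has dimension less than $\dim V$. Hence there is $\hat h_V:\mathcal X\to\{-1,+1\}$, not necessarily in $V$, with
$$\dim\{h\in V: h(x)\ne\hat h_V(x)\}<\dim V\quad\text{for all }x. \tag{1}$$
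This is the prediction rule of Littlestone's optimal algorithm.

**Norms.** A norm is *$D$-smooth*, where $D\ge1$, if
$$\|f+g\|^2+\|f-g\|^2\le2\|f\|^2+2D\|g\|^2\quad\text{for all }f,g. \tag{2}$$
For $p\ge2$ the $p$-norm is $(p-1)$-smooth (Ball, Carlen, & Lieb, 1994). We write $\|\cdot\|_*$ for the dual norm, and $u\cdot z$ for the value of the functional $u$ at $z$.

An *embedding of $\mathcal H$ with margin $\gamma$* consists of vectors $z_x$ and functionals $u_h$ such that
$$\|z_x\|\le1,\qquad\|u_h\|_*\le1,\qquad h(x)\,u_h\cdot z_x\ge\gamma$$
for all $x\in\mathcal X$ and $h\in\mathcal H$. It is *exact* if $u_h\cdot z_x=\gamma h(x)$. We let $\gamma_{\mathcal H}(D)$ be the supremum of the margins over all $D$-smooth spaces.

We use McShane's (1934) extension theorem. A function on a subset of a pseudometric space that is $L$-Lipschitz and has values in $[-b,b]$ extends to the whole space with both properties preserved.

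## 3. The dual-norm algorithms

This section restates Gentile's bounds for a general $D$-smooth norm. The arguments are standard. Put $P(\theta)=\frac12\|\theta\|^2$.

**Lemma 1.** *$P$ has a unique subgradient $w(\theta)$ at each $\theta$, and*
$$P(\theta+z)\le P(\theta)+w(\theta)\cdot z+\tfrac D2\|z\|^2 .$$

**Proof:** A subgradient $w$ exists by the Hahn–Banach theorem. By (2), $\phi(s)=P(\theta+sz)-\frac D2s^2\|z\|^2$ is midpoint concave, and being continuous it is concave. Let $b$ be a supergradient of $\phi$ at 0. For all real $s$,
$$\phi(0)+bs\ge\phi(s)\ge\phi(0)+s\,w\cdot z-\tfrac D2s^2\|z\|^2 .$$
This forces $w\cdot z=b$, which gives uniqueness. Now take $s=1$. $\square$

*Table 1.* The dual-norm algorithm for classification and regression.

> **Initialization:** $\theta_1=0$; learning rate $\eta>0$.
>
> **For** $t=1,2,\dots$:
> - Receive $z_t$ with $\|z_t\|\le1$.
> - Predict $\hat y_t=\operatorname{sign}(w(\theta_t)\cdot z_t)\in\{-1,+1\}$ (classification), or $\hat y_t=w(\theta_t)\cdot z_t$ (regression).
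> - Receive $y_t$, and set $\theta_{t+1}=\theta_t+\eta(y_t-\hat y_t)z_t$.

Since $w(s\theta)=s\,w(\theta)$ for $s>0$, the classification algorithm makes the same predictions for all $\eta$.

**Theorem 2.** *Let $u$ be any bounded functional and $B=D\|u\|_*^2$.*

1. *The classification algorithm makes at most $L+B+\sqrt{BL}$ mistakes, where $L=\sum_t\max\{0,1-y_t\,u\cdot z_t\}$.*
2. *For $\nu>0$, the regression algorithm with $\eta=\frac{\nu}{(1+\nu)D}$ satisfies*
$$\sum_t(y_t-\hat y_t)^2\le(1+\nu)\sum_t(y_t-u\cdot z_t)^2+\frac{1+\nu}{\nu}B .$$

**Proof:** For part 1 take $\eta=1/2$. By Lemma 1, after $M$ mistakes $\|\theta\|^2\le DM$. Therefore $M-L\le u\cdot\theta\le\sqrt{BM}$, and we solve for $M$.

For part 2 let $e=y_t-\hat y_t$ and $e'=y_t-u\cdot z_t$. In trial $t$ the quantity $P(\theta)-u\cdot\theta$ increases by at most
$$\eta e(e'-e)+\tfrac D2\eta^2e^2\le\tfrac\eta2\big((1+\nu)e'^2-e^2\big).$$
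It starts at 0 and is never below $-\frac12\|u\|_*^2$. Summing over $t$ gives the claim. $\square$

## 4. A smooth norm for a class of dimension $d$

Fix an integer $d\ge1$ and a class with $\dim\mathcal H\le d$. Until the end of the proof of Theorem 10 we assume that $\mathcal X$ is finite. No constant will depend on its size. Our vectors are real functions on $\mathcal H$, and an instance $x$ is mapped to the function $z_x(h)=h(x)$.

### 4.1. Capacities and atoms

For $N\ge1$ and $g:\mathcal H\to[0,\infty)$, define
$$\operatorname{cap}_N(g)=\min\Big\{\sum_V\omega_VN^{\dim V}\;:\;\omega_V\ge0,\ \sum_V\omega_V\mathbf 1_V\ge g\Big\},$$
where $V$ ranges over the nonempty subsets of $\mathcal H$. The capacity of a set is that of its indicator.

A set $R\subseteq\mathcal X$ partitions $\mathcal H$ into *cells*, each consisting of the hypotheses with given labels on $R$. Let $\operatorname{cap}_N(g\mid R)$ be the sum of $\operatorname{cap}_N(g\mathbf 1_W)$ over these cells $W$.

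**Lemma 3.**

1. *$\operatorname{cap}_N$ is monotone, positively homogeneous and subadditive.*
2. *For $K\ge1$, $\ \max g=\operatorname{cap}_1(g)\le\operatorname{cap}_N(g)\le\operatorname{cap}_{KN}(g)\le K^d\operatorname{cap}_N(g)$.*
3. *$\operatorname{cap}_N(g\mid R)\le\operatorname{cap}_N(g\mid R\cup R')\le(1+1/N)^{|R'|}\operatorname{cap}_N(g\mid R)$.*

**Proof:** Only the last inequality needs an argument, and it suffices to treat $R'=\{x\}$. Take an optimal cover of $g\mathbf 1_W$ and split each of its sets $V$ by the label of $x$. The pieces cover $g$ on the two halves of $W$. By (1), the two pieces of $V$ cost at most $N^{\dim V}+N^{\dim V-1}$ together. $\square$

A nonnegative measure $\mu$ on $\mathcal X$ defines the pseudometric $\mu(h,h')=\mu\{x:h(x)\ne h'(x)\}$ on $\{-1,+1\}^{\mathcal X}$. We call $f:\mathcal H\to[-1,1]$ an *$(N,c)$-atom* if

- the support of $f$ has $\operatorname{cap}_N$ at most $c$, and
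- for some $\mu$ of total mass at most $N$, we have $|f(h)-f(h')|\le\mu(h,h')$ for all $h,h'\in\mathcal H$.

The $(N,c)$-atoms form a compact symmetric set containing 0. Each $z_x/2$ is a $(1,1)$-atom, with $\mu$ the unit mass at $x$.

### 4.2. Random sums of atoms

Fix predictable $(N,c)$-atoms $f_1,\dots,f_T$, with predictable measures $\mu_t$. Extend each $f_t$ to $\{-1,+1\}^{\mathcal X}$ by McShane's theorem. Write
$$S=\sum_{t\le T}\varepsilon_tf_t,\qquad\bar\mu=\frac1T\sum_{t\le T}\mu_t,\qquad A_t=\sum_{s\le t}|f_s| .$$

We approximate $S(h)$ using only a few labels of $h$. For $m\ge d$, an *$m$-tracker* does the following in trial $t$.

1. For each $h\in\mathcal H$ it guesses $g_t(h)=f_t(\hat h_V)$, where $V$ is the cell of $h$ for $R_1\cup\dots\cup R_{t-1}$.
2. It outputs $b_t(h)=g_t(h)$ if $\sum_{s\le t}|g_s(h)|>25m$, and $b_t(h)=0$ otherwise.
3. With fresh randomness it draws $R_t\subseteq\mathcal X$, including each $x$ independently with probability $1-e^{-d\mu_t(x)/m}$.

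Its estimate of $S$ is $Y=\sum_t\varepsilon_tb_t$. The initial silence in step 2 will tie the support of $Y$ to the supports of the atoms. We say that $h$ is *tracked at time $t$* if
$$\sum_{s\le t}|g_s(h)-f_s(h)|\le24m,$$
and simply *tracked* if this holds for $t=T$.

**Lemma 4.**

1. *If $h$ is tracked at time $t$, then $\sum_{s\le t}|b_s(h)-f_s(h)|\le50m$. If also $A_t(h)\le m$, then $b_1(h)=\dots=b_t(h)=0$.*
2. *For every fixed sign sequence and every $h$, the probability that $h$ is not tracked is at most $e^{-d}/10$.*

**Proof:** The guesses suppressed in step 2 have total absolute value at most $25m$, which gives the first claim of part 1. The second follows from $\sum_{s\le t}|g_s(h)|\le A_t(h)+24m$.

For part 2, call trial $t$ a *hit* if $R_t$ contains a point where $h$ differs from $\hat h_V$. By (1), each hit lowers the dimension of the cell of $h$. So there are at most $d$ hits.

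Put $e_t=|g_t(h)-f_t(h)|$. Then $e_t\le\mu_t(h,\hat h_V)$ and $de_t/m\le2$. The conditional probability of a hit is therefore
$$\pi_t\ge1-e^{-de_t/m}\ge\frac{de_t}{3m}.$$
Since $1-\pi_t/2\le e^{-\pi_t/2}$, the variable $2^{-\#\mathrm{hits}}\exp(\sum_t\pi_t/2)$ has mean at most 1. Hence $\mathbb E\exp(\sum_t\pi_t/2)\le2^d$. If $h$ is not tracked, then $\sum_t\pi_t/2>4d$. By Markov's inequality this has probability at most $2^de^{-4d}\le e^{-d}/10$. $\square$

The next lemma takes the place of a union bound over $n$ experts.

**Lemma 5.** *Let $d\le m\le T$. Let $Z$ be the difference between the estimates of an $m$-tracker and a $2m$-tracker that use independent randomness. Let $I(h)$ be the indicator that both track $h$. For $r\ge d$,*
$$\mathbb E\operatorname{cap}_N(I\,|Z|^r)\le c\,(T/m)^{d+1}\big(C\sqrt{rm}\big)^r,$$
*where the expectation is over the signs and both trackers.*

**Proof:** Let $\beta_t$ be the difference of the two outputs in trial $t$. Let $I_t(h)$ indicate that both trackers track $h$ at time $t$, and let $R^t$ be the union of the sets that they draw in trials $1,\dots,t$. Put $N'=NT/m$ and $\lambda^2=r/(300m)$, and define
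$$W_t=\cosh\Big(\lambda\sum_{s\le t}\varepsilon_s\beta_s\Big)\exp\Big(-\frac{\lambda^2}2\sum_{s\le t}\beta_s^2\Big),$$
$$\varphi_t=I_t\min\{1,A_t/m\}\,W_t,\qquad\Psi_t=\operatorname{cap}_{N'}(\varphi_t\mid R^t).$$
Note that $\Psi_0=0$. Condition on the first $t-1$ trials. This fixes $f_t$, $\mu_t$, $A_t$, $I_t$ and $\beta_t$. We pass from $\Psi_{t-1}$ to $\Psi_t$ in three steps.

*The new atom.* Let $\psi_t=I_t\min\{1,A_t/m\}W_{t-1}$. We claim that $\psi_t\le\varphi_{t-1}+|f_t|/m$. It suffices to consider $h$ with $I_t(h)=1$. If $A_{t-1}(h)\ge m$, then $\psi_t(h)=\varphi_{t-1}(h)$. Otherwise $W_{t-1}(h)=1$ by Lemma 4, part 1, and the claim again holds. By Lemma 3,
$$\operatorname{cap}_{N'}(\psi_t\mid R^{t-1})\le\Psi_{t-1}+(1+1/N')^{|R^{t-1}|}\,(T/m)^d\,\frac cm .$$

*The new sign.* We have $\varphi_t=\psi_tW_t/W_{t-1}$. The ratio $W_t/W_{t-1}$ is constant on each cell of $R^{t-1}$, because $\beta_1,\dots,\beta_t$ are. Its mean over $\varepsilon_t$ is $\cosh(\lambda\beta_t)e^{-\lambda^2\beta_t^2/2}\le1$. By homogeneity on each cell,
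$$\mathbb E_{\varepsilon_t}\operatorname{cap}_{N'}(\varphi_t\mid R^{t-1})\le\operatorname{cap}_{N'}(\psi_t\mid R^{t-1}).$$

*The new points.* The two sets drawn in trial $t$ are independent of $\varepsilon_t$ and do not affect $\varphi_t$. Their total size $n_t$ is a sum of independent indicators with mean at most $2dN/m$. Refining the cells costs a factor of at most $(1+1/N')^{n_t}$, whose mean is at most $\exp(2dN/(mN'))=e^{2d/T}$.

The last estimate also gives $\mathbb E(1+1/N')^{|R^{t-1}|}\le e^{2d(t-1)/T}$. Altogether,
$$\mathbb E\Psi_t\le e^{2d/T}\,\mathbb E\Psi_{t-1}+e^{2dt/T}(T/m)^d\,\frac cm ,$$
and so $\mathbb E\Psi_T\le e^{2d}c\,(T/m)^{d+1}$.

Now suppose that $I(h)=1$ and $Z(h)\ne0$. By Lemma 4, part 1, we have $A_T(h)>m$ and $\sum_t\beta_t(h)^2\le2\sum_t|\beta_t(h)|\le300m$. Hence $\varphi_T(h)\ge e^{-r/2}\cosh(\lambda Z(h))$. Since $|z|^r\le2\big(r/(e\lambda)\big)^r\cosh(\lambda z)$ for all $z$, it follows that
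$$I\,|Z|^r\le2(300rm)^{r/2}\varphi_T .$$
Finally, $\operatorname{cap}_N(\varphi_T)\le\Psi_T$ and $e^{2d}\le e^{2r}$. $\square$

Chaining the trackers shows that $S$ is Hölder continuous, with a constant that is large only on a set of small capacity.

**Lemma 6.** *There is a function $G:\mathcal H\to[0,\infty)$, depending on the signs, such that for all $h,h'$*
$$|S(h)|\le G(h),\qquad|S(h)-S(h')|\le\big(G(h)+G(h')\big)\,\bar\mu(h,h')^{1/4}, \tag{3}$$
*and such that $\mathbb E\operatorname{cap}_N(G^r)\le c\,(C\sqrt{rT})^r$ for every $r\ge10d$.*

**Proof:** Let $U$ be the union of the supports of the $f_t$ in $\mathcal H$. Then $S$ vanishes outside $U$, and $\operatorname{cap}_N(U)\le Tc$. Write $\rho=\bar\mu(h,h')$. We always have
$$|S(h)-S(h')|\le T\min\{2,\rho\}. \tag{4}$$
If $T\le d$, then $G=2T\mathbf 1_U$ works, because $T\le\sqrt{rT}$ and $T\le2^r$. So assume $T>d$.

Let $m_j=2^jd$, and let $J$ be the least index with $m_J\ge T$. For $0\le j\le J$ run an $m_j$-tracker with its own randomness, and call its estimate $Y_j$. The last tracker is always silent, so $Y_J=0$. Let $I^j(h)$ indicate that trackers $j$ and $j+1$ both track $h$. With the signs fixed, and $\mathbb E'$ denoting expectation over the trackers, put
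$$\Delta_j=\big(\mathbb E'\,I^j|Y_j-Y_{j+1}|^d\big)^{1/d},\qquad\Gamma_j=50d\,\mathbf 1_U+2\sum_{i<j}\Delta_i .$$

Fix $h$ and condition every tracker on tracking $h$. The trackers stay independent, and each conditioning event has probability at least $0.9$. Lemma 4, part 1 gives $|S(h)-Y_0(h)|\le50d\,\mathbf 1_U(h)$. By Minkowski's inequality,
$$\Big(\mathbb E'\big[\,|S(h)-Y_j(h)|^d\;\big|\;\text{tracker $j$ tracks }h\,\big]\Big)^{1/d}\le\Gamma_j(h). \tag{5}$$
In particular $|S|\le\Gamma_J$.

Suppose that $T\rho\le m_j$. With probability $e^{-dT\rho/m_j}\ge e^{-d}$, tracker $j$ draws no point on which $h$ and $h'$ differ, and then $Y_j(h)=Y_j(h')$. By Lemma 4, part 2, the probability that this happens and that both $h$ and $h'$ are tracked is at least $e^{-d}/2$. Taking $L_d$ norms on this event and using (5), we get
$$|S(h)-S(h')|\le6\big(\Gamma_j(h)+\Gamma_j(h')\big). \tag{6}$$

Define
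$$G=300\Big((T/d)^{1/4}\,d\,\mathbf 1_U+\sum_{i<J}(T/m_i)^{1/4}\Delta_i\Big).$$
Then $|S|\le\Gamma_J\le G$. We check the second inequality of (3) in three ranges.

- If $\rho>1$, it follows from $|S|\le G$.
- If $T\rho\le d$, it follows from (4), since $T\rho\le d\,(T/d)^{1/4}\rho^{1/4}$ and the difference is zero when $h,h'\notin U$.
- Otherwise, use (6) with the least $j$ such that $m_j\ge T\rho$. Then $d$ and all the $m_i$ with $i<j$ are below $T\rho$, so $6\Gamma_j\le G\rho^{1/4}$.

It remains to bound the moments. The map $g\mapsto\mathbb E\operatorname{cap}_N(|g|^r)$ is convex and homogeneous of degree $r$, so its $r$-th root is a seminorm. We may therefore estimate this seminorm on the terms of $G$ one at a time. The first term contributes at most
$$C(Tc)^{1/r}d^{3/4}T^{1/4}=C(cd)^{1/r}\sqrt{dT}\,(d/T)^{1/4-1/r}\le Cc^{1/r}\sqrt{rT}.$$
For the others, Jensen's inequality gives $\Delta_i^r\le\mathbb E'I^i|Y_i-Y_{i+1}|^r$. By the convexity of $\operatorname{cap}_N$ and Lemma 5, the $i$-th term contributes at most
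$$Cc^{1/r}\sqrt{rT}\,(m_i/T)^{1/4-(d+1)/r}.$$
The exponent is at least $1/20$, and the $m_i<T$ grow geometrically. So these contributions sum to at most $Cc^{1/r}\sqrt{rT}$. $\square$

### 4.3. The norm

We need two more lemmas, proven in Appendices A and B. The first turns a function satisfying (3) back into atoms. The second passes from increments of bounded size to arbitrary increments. The *gauge* of a set $\mathcal A$ is $|f|=\inf\{a>0:f\in a\operatorname{conv}\mathcal A\}$, which may be infinite.

**Lemma 7.** *Let $S$ and $G$ satisfy (3) for a measure $\bar\mu$ of mass at most $N$. For $k\in\mathbb Z$ let $c_k=\operatorname{cap}_N\{G>2^k\}$. Then*
$$S=\sum_{k\in\mathbb Z}\sum_{l\ge0}12\cdot2^{k-l}\big(a^+_{k,l}-a^-_{k,l}\big),$$
*where the $a^\pm_{k,l}$ are $(16^lN,\,16^{ld}c_k)$-atoms and only finitely many are nonzero.*

**Lemma 8.** *Let $\mathcal A$ be a compact symmetric set containing 0 in a finite-dimensional normed space, with gauge $|\cdot|$. Suppose that $\mathbb E\|\sum_{t\le T}\varepsilon_tf_t\|^4\le(KT)^2$ for all $T$ and all predictable $f_t\in\mathcal A$. Then every finite predictable sequence satisfies*
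$$\mathbb E\Big\|\sum_t\varepsilon_tf_t\Big\|^2\le20K\,\mathbb E\sum_t|f_t|^2 .$$

For a pair $\alpha=(j,i)$ of nonnegative integers, let $\mathcal A_\alpha$ be the set of $(16^j,16^{id})$-atoms multiplied by $2^{-(i+j)/4}$. Let $|\cdot|_\alpha$ be its gauge. Define
$$\|f\|=\inf\Big\{\Big(\sum_\alpha|f_\alpha|_\alpha^2\Big)^{1/2}:\ f=\sum_\alpha f_\alpha\Big\},$$
where the infimum is over finite decompositions. This is finite, since every function into $[-1,1]$ is an atom for large $i$ and $j$. By the Cauchy–Schwarz inequality and $\sum_{j\ge0}2^{-j/2}<3.5$, we have the first of the bounds
$$\|f\|_\infty\le3.5\,\|f\|,\qquad\|z_x\|\le2 . \tag{7}$$
The second holds because $z_x/2\in\mathcal A_{(0,0)}$. In particular, $\|\cdot\|$ is a norm.

**Lemma 9.** *There is an absolute constant $C_1\ge1$ such that every finite predictable sequence satisfies*
$$\mathbb E\Big\|\sum_t\varepsilon_tf_t\Big\|^2\le C_1d\;\mathbb E\sum_t\|f_t\|^2 .$$

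**Proof:** We use auxiliary norms that charge for moving away from an index $\alpha$:
$$[f]_\alpha=\inf\Big\{\sum_\beta2^{|\beta-\alpha|/8}|f_\beta|_\beta:\ f=\sum_\beta f_\beta\Big\}.$$
Here $|\beta-\alpha|$ is the $\ell_1$ distance. Any $F_\alpha$ splits into pieces $F_{\alpha,\beta}$ with $|F_{\alpha,\beta}|_\beta\le2\cdot2^{-|\beta-\alpha|/8}[F_\alpha]_\alpha$. Convolution with a summable kernel is bounded on $\ell_2$. So collecting the pieces with the same $\beta$ gives, for any finite family,
$$\Big\|\sum_\alpha F_\alpha\Big\|^2\le C\sum_\alpha[F_\alpha]_\alpha^2 . \tag{8}$$

We claim that for predictable $f_1,\dots,f_T\in\mathcal A_\alpha$,
$$\mathbb E\Big[\sum_t\varepsilon_tf_t\Big]_\alpha^4\le(CdT)^2 . \tag{9}$$
Let $\alpha=(j,i)$, $N=16^j$ and $c=16^{id}$. Apply Lemmas 6 and 7 to $S=2^{(i+j)/4}\sum_t\varepsilon_tf_t$. Put
$$B=\max_{r\in\{10d,\,64d\}}\big(\operatorname{cap}_N(G^r)/c\big)^{1/r}.$$
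Lemma 6 and Jensen's inequality give $\mathbb EB^4\le(CdT)^2$. By monotonicity, $c_k\le c\,(B/2^k)^r$ for both values of $r$.

The terms with $c_k=0$ vanish, and the other $k$ have $c_k\ge1$. For these, let $i_k\ge0$ be the least integer with $c_k\le16^{i_kd}$, and put $n_k=i_k-i$. Since $16^{(i_k-1)d}\le c_k$,
$$2^{n_k}\le2\min\big\{(B/2^k)^{5/2},\,(B/2^k)^{16}\big\}. \tag{10}$$
The atom $a^\pm_{k,l}$ lies in $2^{(i_k+j+2l)/4}\mathcal A_\beta$ for $\beta=(j+l,\,i_k+l)$, and $|\beta-\alpha|\le|n_k|+2l$. Hence
$$\big[2^{-(i+j)/4}a^\pm_{k,l}\big]_\alpha\le2^{3l/4}\max\big\{2^{3n_k/8},\,2^{n_k/8}\big\}.$$
By (10), the maximum is at most $2(B/2^k)^{15/16}$ when $2^k\le B$, and at most $2(B/2^k)^2$ when $2^k>B$. Summing the decomposition of Lemma 7,
$$\Big[\sum_t\varepsilon_tf_t\Big]_\alpha\le C\sum_{l\ge0}2^{-l/4}\Big(\sum_{2^k\le B}2^{k/16}B^{15/16}+\sum_{2^k>B}2^{-k}B^2\Big)\le CB .$$
This proves (9).

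Now let the $f_t$ be arbitrary. Choose predictable decompositions $f_t=\sum_\alpha f_{t,\alpha}$ with $\sum_\alpha|f_{t,\alpha}|_\alpha^2\le2\|f_t\|^2$. Use (8), and then apply Lemma 8 to each set $\mathcal A_\alpha$ with the norm $[\cdot]_\alpha$:
$$\mathbb E\Big\|\sum_t\varepsilon_tf_t\Big\|^2\le C\sum_\alpha\mathbb E\Big[\sum_t\varepsilon_tf_{t,\alpha}\Big]_\alpha^2\le Cd\;\mathbb E\sum_{t,\alpha}|f_{t,\alpha}|_\alpha^2 .$$
The lemma follows. $\square$

### 4.4. The embedding

**Theorem 10.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal H$ be a class on any instance space, with $\dim\mathcal H\le d$ and $d\ge1$. For every $D>C_0d$, the class has an exact embedding in a $D$-smooth space with margin*
$$\gamma=\sqrt{1-C_0d/D}\,.$$

**Proof:** Put $K=C_1d$ and $C_0=200C_1$. We first make the norm smooth. Let
$$Q(f)=\sup\ \mathbb E\Big(\Big\|f+\sum_t\varepsilon_tf_t\Big\|^2-2K\sum_t\|f_t\|^2\Big),$$
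where the supremum is over all finite predictable sequences. The empty sequence and Lemma 9 give $\|f\|^2\le Q(f)\le2\|f\|^2$. The function $Q$ is convex, even and homogeneous of degree 2, so it is the square of a norm. Considering the sequences whose first term is $g$, we find
$$Q(f)\ge\tfrac12\big(Q(f+g)+Q(f-g)\big)-2K\,Q(g).$$
Thus $\|f\|_0=3.5\sqrt{Q(f)}$ is $2K$-smooth. By (7), $\|f\|_\infty\le\|f\|_0$ and $\|z_x\|_0\le10$.

Next we raise the margin. Choose $\delta>0$ with $1/(1+\delta)=\gamma^2$. For $\theta\in\mathbb R^{\mathcal X}$ write $z_\theta=\sum_x\theta_xz_x$, and define a norm by
$$\|f\|_\delta^2=\inf_\theta\Big(\|\theta\|_1^2+\frac1\delta\|f-z_\theta\|_0^2\Big).$$
Clearly $\|z_x\|_\delta\le1$. The triangle and Cauchy–Schwarz inequalities give
$$\|f\|_\infty^2\le(1+\delta)\|f\|_\delta^2,\qquad\|f\|_0^2\le(100+\delta)\|f\|_\delta^2 .$$
Using the same $\theta$ for $f$, $f+g$ and $f-g$ shows that
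$$\|f+g\|_\delta^2+\|f-g\|_\delta^2\le2\|f\|_\delta^2+\frac{4K}\delta\|g\|_0^2 .$$
So $\|\cdot\|_\delta$ is smooth with constant $2K(100+\delta)/\delta\le200K/(1-\gamma^2)=D$. The functionals $u_h\cdot f=\gamma f(h)$ have dual norm at most 1, and $u_h\cdot z_x=\gamma h(x)$. This settles the case of finite $\mathcal X$.

Now let $\mathcal X$ be infinite. For each finite $X\subset\mathcal X$, apply the above to the restriction of $\mathcal H$ to $X$. This gives a seminorm $n_X(\theta)=\|\sum_{x\in X}\theta_xz_x\|_\delta\le\|\theta\|_1$ on the finitely supported $\theta\in\mathbb R^{\mathcal X}$. By Tychonoff's theorem, the net $(n_X)$ has a pointwise cluster point $n$. It is a seminorm that satisfies (2) and
$$\gamma\,\Big|\sum_x\theta_xh(x)\Big|\le n(\theta)\le\|\theta\|_1\quad\text{for all }h\in\mathcal H .$$
Take the quotient by its kernel. Let $z_x$ be the image of the coordinate vector of $x$, and let $u_h\cdot\theta=\gamma\sum_x\theta_xh(x)$. $\square$

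## 5. Optimal behavior

Section 5.1 shows that Theorem 10 is tight for every class when $D$ is large. Section 5.2 gives the resulting loss bounds. Section 5.3 shows that the requirement $D=\Omega(d)$ cannot be dropped.

### 5.1. The margin of every class

**Theorem 11.** *If $\dim\mathcal H\ge d\ge1$, then $\gamma_{\mathcal H}(D)^2\le D/(D+d-1)$.*

**Proof:** Take an embedding with margin $\gamma>0$, and let $x_1,\dots,x_d$ witness the dimension. Put
$$\theta=\varepsilon_1z_{x_1}+\frac1D\sum_{t=2}^d\varepsilon_tz_{x_t},\qquad s=1+\frac{d-1}D .$$
For every choice of signs some $h$ has $u_h\cdot\theta\ge\gamma s$, so $\|\theta\|\ge\gamma s$. Applying (2) once for each $t\ge2$ gives $\mathbb E\|\theta\|^2\le s$. Hence $\gamma^2\le1/s$. $\square$

**Corollary 12.** *Every class of finite dimension $d\ge1$ satisfies*
$$d\;\le\;\inf_{D\ge1}\frac{D}{\gamma_{\mathcal H}(D)^2}\;\le\;4C_0d .$$
*If $D\ge d\ge2$, then also*
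$$\frac d{4D}\;\le\;1-\gamma_{\mathcal H}(D)^2\;\le\;\frac{C_0d}D .$$

**Proof:** The lower bounds come from Theorem 11. The upper bounds come from Theorem 10, the first with $D=2C_0d$. $\square$

The $p$-norm embedding of a finite class gives the same upper bounds with $O(\ln|\mathcal H|)$ in place of $d$. Corollary 12 removes all dependence on $|\mathcal H|$ and $|\mathcal X|$, and it cannot be improved by more than a constant factor for any class.

### 5.2. Robust loss bounds

**Corollary 13.** *Let $\dim\mathcal H\le d$ with $d\ge1$. Run the algorithm of Table 1 on the embedding of Theorem 10 with $D=2C_0d$. Let $f=\sum_hv_hh$ be any finite linear combination of hypotheses, and put $B=4C_0d\,\|v\|_1^2$.*

1. *For any $\eta$, the classification algorithm makes at most $L+B+\sqrt{BL}$ mistakes, where $L=\sum_t\max\{0,1-y_tf(x_t)\}$. In particular, if some $h\in\mathcal H$ errs in $a$ trials, the number of mistakes is at most*
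$$2a+4C_0d+\sqrt{8C_0\,ad}\,.$$
2. *With $\eta$ as in Theorem 2, the regression algorithm satisfies*
$$\sum_t(y_t-\hat y_t)^2\le(1+\nu)\sum_t\big(y_t-f(x_t)\big)^2+\frac{1+\nu}\nu B .$$

**Proof:** The embedding is exact with $\gamma^2=1/2$. So $u=\gamma^{-1}\sum_hv_hu_h$ has $u\cdot z_x=f(x)$ and $\|u\|_*^2\le2\|v\|_1^2$. Apply Theorem 2. $\square$

For binary attributes, these bounds have the form of those in Corollaries 9, 10 and 11 (part 3) of Gentile (2003), with $\ln n$ replaced by $O(d)$. The algorithm needs no knowledge of $a$, $\|v\|_1$ or the number of trials. A mistake bound $2a+O(d+\sqrt{ad})$ was obtained by other methods by Filmus, Hanneke, Mehalel, and Moran (2023). Here it is the ordinary Perceptron bound for a pair of dual norms. Theorem 2 extends it to all instances in the unit ball and all targets in the dual space.

### 5.3. A threshold for the smoothness constant

Let $\mathbb F$ be the algebraic closure of the two-element field $\mathbb F_2$. On the instance space $\mathbb F^d\times\mathbb F$ define $\mathcal H_d=\{h_a:a\in\mathbb F^d\}$, where $h_a(x,y)=+1$ if and only if $y=\sum_ia_ix_i$. We abbreviate this sum to $ax$.

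This class has dimension $d$. Indeed, it realizes all labelings of the $d$ instances $(e_i,0)$. Conversely, the learner that predicts $+1$ exactly on the span of the past positive instances makes at most $d$ mistakes.

**Theorem 14.** *Suppose that a normed space satisfies, for some positive integer $k<d$,*
$$\mathbb E\Big\|\sum_{i=1}^k\varepsilon_iv_i\Big\|^2\le\frac k4\sum_{i=1}^k\|v_i\|^2\quad\text{for all }v_1,\dots,v_k. \tag{11}$$
*Then $\mathcal H_d$ has no embedding with positive margin in that space. In particular, $\gamma_{\mathcal H_d}(D)=0$ for all $D<d/5$.*

**Proof:** The argument rests on the decay of vector-valued Fourier transforms, in the manner of Bourgain (1982) and Lafforgue (2009). Let $\kappa_n$ be the least constant such that every vector-valued function $\xi$ on $\mathbb F_2^n$ satisfies
$$\mathbb E_w\big\|\mathbb E_x\,w(x)\xi(x)\big\|^2\le\kappa_n\,\mathbb E_x\|\xi(x)\|^2 .$$
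Here $x$ is uniform and $w$ is a uniform $\pm1$-valued character. Clearly $\kappa_n\le1$. Transforming two blocks of coordinates in turn gives $\kappa_{n+n'}\le\kappa_n\kappa_{n'}$. On $\mathbb F_2^k$ we have
$$\mathbb E_x\,w(x)\xi(x)=\mathbb E_x\,w(x)\,\frac1k\sum_{i=1}^kw(e_i)\,\xi(x+e_i),$$
and the $w(e_i)$ are independent uniform signs. So Jensen's inequality and (11) give $\kappa_k\le1/4$. Therefore $\kappa_n\le4^{-\lfloor n/k\rfloor}$.

Take an embedding with margin $\gamma$, and restrict $a$, $x$ and $y$ to the subfield $F$ with $2^m$ elements. For each additive character $\chi$ of $F$ put $\xi_\chi(x)=\mathbb E_y\,\chi(y)z_{x,y}$. Then $\|\xi_\chi(x)\|\le1$ and $z_{x,y}=\sum_\chi\chi(y)\xi_\chi(x)$. For every $a\in F^d$,
$$2\gamma\le u_{h_a}\cdot\mathbb E_x\big(z_{x,\,ax}-z_{x,\,ax+1}\big)\le2\sum_{\chi\ne1}\big\|\mathbb E_x\,\chi(ax)\,\xi_\chi(x)\big\| .$$
If $\chi\ne1$ and $a$ is uniform, then $x\mapsto\chi(ax)$ is a uniform character of $F^d\cong\mathbb F_2^{md}$. Averaging over $a$ yields $\gamma\le2^{m-\lfloor md/k\rfloor}$. Since $k<d$, this tends to 0 as $m\to\infty$.

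Finally, by (2) a $D$-smooth space satisfies (11) with $k=\lceil4D\rceil\le5D$. $\square$

Thus the best margin of $\mathcal H_d$ rises from 0 to at least $1/\sqrt2$ as $D$ goes from below $d/5$ to $2C_0d$.

A space has *nontrivial type* if $\mathbb E\|\sum_i\varepsilon_iv_i\|^2\le K(\sum_i\|v_i\|^s)^{2/s}$ for some $s>1$, some $K$, and all finite sequences. These are the Banach spaces in which linear classifiers are statistically learnable at every margin (Mendelson & Schechtman, 2004).

**Corollary 15.**

1. *No space of nontrivial type admits positive-margin embeddings of all classes of finite Littlestone dimension.*
2. *There is a class $\mathcal F$ of real functions with $\mathbb E\sup_{f\in\mathcal F}|\sum_{t\le T}\varepsilon_tf(x_t)|\le C\sqrt T$ for all predictable $x_1,\dots,x_T$, which has no representation $f(x)=u_f\cdot z_x$ by bounded families of vectors and functionals in a space of nontrivial type.*

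**Proof:** Nontrivial type implies (11) for large $k$, which gives part 1.

For part 2, take the disjoint union of the instance spaces of the $\mathcal H_d$. Let $\mathcal F$ consist of the functions $d^{-2}h$, for $d\ge1$ and $h\in\mathcal H_d$, extended by zero. By Theorem 10 and (2), the functions with index $d$ contribute at most $Cd^{-2}\sqrt{dT}$ to the expected supremum. These terms sum to at most $C\sqrt T$. A bounded representation of $\mathcal F$ would embed every $\mathcal H_d$ with positive margin, contradicting Theorem 14. $\square$

The non-embeddable class of Ashlagi et al. (2026) is ruled out by its learning rate, which is not polynomial in the inverse margin. The class in part 2 has the usual $\sqrt T$ rate, even for adaptively chosen instances.

*Remark 1.* The norms of Section 4 cannot be replaced by $p$-norms, as a standard spectral argument shows. Let $F\subset\mathbb F$ be a subfield with $q$ elements. On functions on $F^2$ consider the operator
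$$(\Lambda\xi)(a,b)=\mathbb E_x\big(\xi(x,ax+b)-\xi(x,ax+b+1)\big).$$
Its norm on $L_\infty$ is at most 2. Its norm on $L_2$ is at most $2q^{-1/2}$, since for uniform $(a,b)$ the $q$ terms are pairwise independent with mean zero. By the Riesz–Thorin theorem its norm on $L_p$ is at most $2q^{-1/p}$. By Fubini's theorem the same holds for $L_p$-valued $\xi$.

Given an embedding of $\mathcal H_2$ in $L_p$, take $\xi(x,y)=z_{(x,1),y}$. Every value of $\Lambda\xi$ has norm at least $2\gamma$, so $\gamma\le q^{-1/p}$. Letting $q\to\infty$ shows that $\mathcal H_2$ has no positive margin in $L_p$ for any $2\le p<\infty$.

## 6. Conclusions and open problems

Choosing $p$ proportional to $\ln n$ is the finite case of a general principle. A class of Littlestone dimension $d\ge2$ has best margin $1-\Theta(d/D)$ at smoothness $D\ge d$. For every on-line learnable class, some pair of dual norms gives a robust Perceptron whose mistake bound is optimal up to an absolute constant. Below a smoothness constant of order $d$, the margin can vanish altogether.

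Our results say nothing about running time. The norm is defined through optimization over all subclasses, and it would be useful to know which classes have an equally good norm with an efficiently computable gradient.

The constant $C_0$ produced by the proof is very large. Theorem 14 shows only that it cannot be less than $1/5$.

For $D$ well below $d$, the margin is no longer determined by the dimension: it is positive for every finite class and zero for $\mathcal H_d$. We do not know which combinatorial parameter gives, for each class, the least smoothness constant that allows a positive margin.

## Appendix A: Proof of Lemma 7

On the set $\{G\le2^k\}$, the function $S$ is bounded by $2^k$ and is $2^{k+1}$-Lipschitz for the pseudometric $\bar\mu^{1/4}$. Extend it from this set to a function $S_k$ on $\mathcal H$ with the same two bounds. Take $S_k=0$ if $S$ vanishes on the set. As $\mathcal H$ is finite, $S_k=0$ for all small $k$ and $S_k=S$ for all large $k$. So $S=\sum_k(S_{k+1}-S_k)$.

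Fix $k$, and let $\psi$ be the positive or the negative part of $(S_{k+1}-S_k)/(6\cdot2^k)$. Then $0\le\psi\le1$, the function $\psi$ is 1-Lipschitz for $\bar\mu^{1/4}$, and its support lies in $\{G>2^k\}$. Put $\psi_{-1}=0$ and, for $l\ge0$,
$$\psi_l(h)=\min_{h'\in\mathcal H}\big(\psi(h')+8^l\bar\mu(h,h')\big).$$
The function $\psi_l$ is $8^l$-Lipschitz for $\bar\mu$, and it equals $\psi$ for large $l$. Since $\rho^{1/4}-8^l\rho\le2^{-l}$ for all $\rho\ge0$,
$$0\le\psi_{l-1}\le\psi_l\le\psi\le\psi_l+2^{-l}.$$

Hence $a_l=2^{l-1}(\psi_l-\psi_{l-1})$ takes values in $[0,1]$, is $16^l$-Lipschitz for $\bar\mu$, and is supported in $\{G>2^k\}$. By Lemma 3, part 2, it is a $(16^lN,16^{ld}c_k)$-atom. Since $\psi=\sum_l2^{1-l}a_l$, the decomposition follows. $\square$

## Appendix B: Proof of Lemma 8

A predictable sequence of length $T$ is a choice of one vector for each node of a binary tree. The fourth moment is a convex function of each of these vectors. So the hypothesis extends to predictable $g_t\in\operatorname{conv}\mathcal A$.

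Let $\tau$ be a bounded stopping time, and for $k\ge0$ put
$$B_k=\Big\|\sum_{2^k\le t<2^{k+1}}\varepsilon_tg_t\mathbf 1\{t\le\tau\}\Big\| .$$
This vanishes unless $\tau\ge2^k$, an event determined before trial $2^k$. Therefore $\mathbb EB_k^4\le K^24^k\Pr(\tau\ge2^k)$.

The weights $(2^k/\tau)^{1/4}$ with $2^k\le\tau$ sum to at most 7. By the Cauchy–Schwarz and the arithmetic–geometric mean inequalities,
$$\Big(\sum_kB_k\Big)^2\le7\sum_{2^k\le\tau}B_k^2\Big(\frac\tau{2^k}\Big)^{1/4}\le\frac72\sum_{2^k\le\tau}\Big(\frac{B_k^4}{K2^k}+K\sqrt{2^k\tau}\Big).$$
In the last sum, the first terms have total mean at most $2K\,\mathbb E\tau$, and the second terms total at most $3.5K\tau$. Hence
$$\mathbb E\Big\|\sum_{t\le\tau}\varepsilon_tg_t\Big\|^2\le20K\,\mathbb E\tau . \tag{12}$$
By Fatou's lemma, (12) holds for every integrable stopping time.

Now let the $f_t$ be predictable. We may assume that all $|f_t|$ are finite. For a positive integer $n$ write $nf_t=k_tg_t$, with $k_t=\lceil n|f_t|\rceil$ and $g_t\in\operatorname{conv}\mathcal A$. Replace the step $\varepsilon_tk_tg_t$ by a simple random walk in the direction $g_t$, stopped when its net number of steps reaches $\pm k_t$. The exit sign is uniform and plays the role of $\varepsilon_t$. The expected duration is $k_t^2$. Applying (12) to the concatenation of these walks gives
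$$n^2\,\mathbb E\Big\|\sum_t\varepsilon_tf_t\Big\|^2\le20K\,\mathbb E\sum_tk_t^2 .$$
Divide by $n^2$ and let $n\to\infty$. $\square$
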